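# The stochastic EM algorithm in convex nonparametric models: Global convergence, asymptotic normality and the number of simulations

Claude

*Autonomous unpublished manuscript*

We study the stochastic EM algorithm, with $n$ observations and $m$ simulations per observation. The complete data model is a convex class of densities, bounded away from zero and infinity, with a finite uniform entropy integral. For every observation mechanism and starting value, the algorithm maximizes the observed data likelihood globally, up to an expected error governed by the complete data rate at sample size $nm$. Neither contraction nor identifiability is needed. With identifiability and further smoothness, linear functionals are asymptotically normal, and their information bound can be estimated from the output of the chain.

The simulation error cannot be removed. For circular deconvolution of order $\beta$ over a small Sobolev ball of order $s>1/2$, with $0<\beta\le s$, we find the exact order of the worst-case risk. It is minimax if and only if $m\gtrsim n^{\beta/(s(2s+2\beta+1))}$, and averaging over iterations or chains does not help. In the same model we find the smoothness threshold for uniform $\sqrt n$-estimation of functionals when $m$ is fixed.

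Keywords: convex models; deconvolution; EM algorithm; incomplete observations; semiparametric efficiency

## 1. Introduction

The stochastic EM (StEM) algorithm of Celeux and Diebolt (1985) alternates between simulating the missing data and fitting the model to the completed sample. Pooling $m$ simulations per observation gives the Monte Carlo EM algorithm of Wei and Tanner (1990).

For a Euclidean parameter, Nielsen (2000) proved that a draw from the stationary distribution of the algorithm is asymptotically normal; see also Wang and Robins (1998). Simulation adds at most a fraction $1/(2m)$ to the variance of the maximum likelihood estimator (MLE). To first order, it does not matter whether extra simulations are pooled, maximized separately or spent on separate chains. Nielsen's theorem assumes tightness, which he obtains when the EM map is a contraction. Prompted by the experiments of Tanner and Wong (1987), he suggested that the theory might extend to non-Euclidean parameters.

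In infinite dimensions contraction typically fails, since in an ill-posed problem the fraction of missing information has spectrum reaching up to 1. Nevertheless, for convex models with bounded density ratios and a finite uniform entropy integral, we show that the mean squared error of the fitted law of the observations is at most a constant times
$$\varepsilon_n^2+\delta_{nm}^2+1/K. \tag{1}$$
Here $\varepsilon_n$ is the entropy rate of the observed data model, $\delta_{nm}$ is that of the complete data model at sample size $nm$, and the number of iterations is of order $K$. The constant does not depend on the observation mechanism.

For identified models and sufficiently smooth functionals we recover Nielsen's limit theorem. However, a deconvolution model shows that the middle term of (1) is sharp and that it is a bias. In that model a fixed $m$ costs a power of $n$ in worst-case risk, and among the three uses of extra simulations only pooling improves the rate.

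Earlier analyses of simulated EM algorithms mostly give convergence to stationary points as $m\to\infty$ (Fort and Moulines 2003) or assume contraction (Liang *et al.* 2018). Global convergence of *exact* EM over convex sets is due to Csiszár and Tusnády (1984), and their inequality is our starting point. The closest result to (1) is that of Hosseintabar *et al.* (2025) for a version using diffusion models. They draw fresh observations at every iteration, and the error of the M-step is an input to their bound. Kholkin *et al.* (2026) and Zou and Näf (2026) study nonparametric iterative imputation at the population level, while Zou *et al.* (2026) study the nonparametric MLE itself.

### 1.1. The algorithm

Let $X_1,\dots,X_n$ be i.i.d. with density $g_0$ with respect to a probability measure $\mu$ on a standard Borel space. We observe only $Y_i\sim\Gamma(\cdot|X_i)$, where $\Gamma$ is an arbitrary Markov kernel. This covers missing coordinates, grouping, censoring and measurement error. The model is a class $\mathcal G$ of densities. From any $\tilde g_0\in\mathcal G$, which may depend on the data, repeat:

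*StE-step.* Independently for each $i$, draw $m$ independent values from the conditional law of $X$ given $Y=Y_i$ under $\tilde g_{k-1}$. Let $\mathbb X_k$ be the empirical measure of all $N=nm$ values.

*M-step.* Let $\tilde g_k$ maximize $\int\log g\,d\mathbb X_k$ over $\mathcal G$.

The estimator is $\tilde g_\tau$, where $\tau$ is uniform on $\{K+1,\dots,2K\}$ and independent of everything else. The value $K=\infty$ means that the chain is stationary given the data, indexed by all integers, and that $\tau=0$.

### 1.2. Outline of paper

Section 2 contains an empirical process bound, notation and assumptions. In Section 3 we prove global convergence (Theorem 1), the bound (1) (Theorem 2) and asymptotic normality (Theorem 3), and apply them to non-monotone missing data. Section 4 gives the sharp results for deconvolution (Theorem 4). Section 5 discusses implementation and the limits of the results.

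## 2. Preliminaries

### 2.1. An empirical process bound

Write $Qf=\int f\,dQ$. For a class of functions $\mathcal F$, with covering numbers $\mathcal N$, put
$$\Psi(\delta,\mathcal F)=\int_0^\delta\sup_Q\sqrt{1+\log\mathcal N(u,\mathcal F,L^2(Q))}\,du,$$
the supremum being over all probability measures. If this is finite, the *critical radius* $r_N(\mathcal F)$ is the positive solution of $\Psi(r,\mathcal F)=\sqrt N r^2$. It satisfies $r_N^2\ge1/N$ and $r_N\to0$. If $L\ge1$ and the uniform covering numbers of $\mathcal F'$ at scale $Lu$ are at most those of $\mathcal F$ at scale $u$, then $r_N(\mathcal F')\le Lr_N(\mathcal F)$.

The next lemma is of a standard type (cf. van der Vaart and Wellner 2011). We need it for variables that are not identically distributed.

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent, with empirical measure $\mathbb Q$ and average law $Q$. Suppose $|f|\le b$ for all $f\in\mathcal F$, and let $r=r_N(\mathcal F)$. For every $a>0$,*
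$$\mathrm E\sup_{f\in\mathcal F}\big(|(\mathbb Q-Q)f|-aQf^2\big)_+\le C(a,b)\,r^2 .$$

**Proof.** For $u\ge r$, let $S(u)$ be the supremum of $|(\mathbb Q-Q)f|$ over $\{f\in\mathcal F:Qf^2\le u^2\}$. Let $\mathcal R(u)$ be the expected supremum of the absolute Rademacher average over this set. Symmetrization and contraction give $\mathrm ES(u)\le2\mathcal R(u)$ and $\mathrm E\sup\mathbb Qf^2\le u^2+8b\mathcal R(u)$.

The function $\Psi$ is concave, so $\Psi(v)\le\sqrt Nrv$ for $v\ge r$. Dudley's bound and Jensen's inequality therefore give
$$\mathcal R(u)\le Cr\{u^2+8b\mathcal R(u)\}^{1/2},$$
whence $\mathcal R(u)\le Cru$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Theorem 6.20) yields $(\mathrm ES(u)^4)^{1/4}\le C(\mathrm ES(u)+b/N)\le Cru$.

The supremum in the lemma is at most $S(r)+\sum_{j\ge0}(S(2^{j+1}r)-a4^jr^2)_+$. Since $(x-t)_+\le x^4/t^3$, the $j$th summand has mean at most $C4^{-j}r^2$. □

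### 2.2. Notation

Let $\nu_y$ be the conditional law of $X$ given $Y=y$ when $X\sim\mu$. For a density $g$, write $G=g\mu$ and let $P_g$ be the corresponding law of $Y$. Its density with respect to $\mu\Gamma$ is $p_g(y)=\nu_yg$. The conditional law of $X$ under $g$ is $\nu_y^g=g\nu_y/p_g(y)$, and we put $A_gh(y)=\nu_y^gh$.

With $\mathbb P_n$ the empirical measure of the $Y_i$, define
$$\ell(g)=\mathbb P_n\log p_g,\qquad M_g=\frac1n\sum_{i=1}^n\nu_{Y_i}^g,\qquad d(g)=\|p_g-p_{g_0}\|_{L^2(\mu\Gamma)}.$$
The MLE $\hat g$ maximizes $\ell$ over $\mathcal G$. We write $P_0=P_{g_0}$, and $\tilde{\mathrm E}$ denotes expectation given the data. Put
$$\delta_N=r_N(\mathcal G),\qquad\varepsilon_n=r_n(\{p_g:g\in\mathcal G\}),\qquad\rho_n^2=\varepsilon_n^2+\delta_{nm}^2 .$$
Jensen's inequality gives $\varepsilon_n\le\delta_n$.

The operator $A=A_{g_0}$ maps $L^2(G_0)$ to $L^2(P_0)$ and has adjoint $A^*b(x)=\int b(y)\Gamma(dy|x)$. The *fraction of missing information* is $F=I-A^*A$. It is self-adjoint, $0\le F\le I$, and $\langle h,Fh\rangle=\mathrm E\operatorname{var}(h(X)|Y)$. For a bounded function $\kappa$ put
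$$\sigma^2(\kappa)=\operatorname{var}_{G_0}\kappa+\sum_{j\ge1}\langle\kappa,F^j\kappa\rangle,\qquad \gamma_i(\kappa)=\sum_{j\ge0}\langle\kappa,F^{2j+i+1}\kappa\rangle. \tag{2}$$
When finite, $\sigma^2(\kappa)$ is the nonparametric information bound for estimating $G_0\kappa$ from the $Y_i$ (van der Vaart 1991).

### 2.3. Assumptions

**Assumption G.** *The class $\mathcal G$ is convex and sequentially compact under pointwise convergence, $B^{-1}\le g\le B$ for all $g\in\mathcal G$, and $\Psi(1,\mathcal G)<\infty$.*

This is assumed throughout. Maximizers then exist. We take them to be selected measurably, and suprema to be measurable; this is no restriction if $\mathcal G$ is compact in the supremum norm. Since $\nu_y^g\ge B^{-2}\nu_y$, the chain satisfies Doeblin's condition and has a unique stationary law for every data set.

By convexity, the M-step satisfies the first-order condition
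$$\Delta_k(g):=1-\mathbb X_k(g/\tilde g_k)\ge0\qquad\text{for all }g\in\mathcal G. \tag{3}$$
We let $m=\infty$ stand for the MLE, setting $\tilde g_k=\hat g$, $\mathbb X_k=M_{\hat g}$ and $\delta_\infty=0$. Then (3) still holds, because $M_{\hat g}(g/\hat g)=\mathbb P_n(p_g/p_{\hat g})\le1$.

The next assumption is used only for linear functionals.

**Assumption S.** *We have $g_0\in\mathcal G$, and $d(g)=0$ with $g\in\mathcal G$ implies $g=g_0$ almost everywhere. There are a normed function space $(\mathcal H,\|\cdot\|_*)$ and a constant $C$ such that, whenever $\|h\|_*\le1$:*

(S1) $|h|\le1$, *and* $g_0+g(h-Gh)\in\mathcal G$ *for all* $g\in\mathcal G$;

(S2) $\|A_gh-Ah\|_{L^2(P_0)}\le Cd(g)$ *for all* $g\in\mathcal G$;

(S3) $r_n(\{A_gh:g\in\mathcal G\})\le C\rho_n$.

Condition (S1) says that $g_0$ is an interior point in smooth directions. Condition (S3) is automatic for fixed finite $m$, because $\delta_n\le\sqrt m\,\delta_{nm}$ and
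$$|A_gh(y)-A_{g'}h(y)|\le2B\|h\|_\infty\,\nu_y|g-g'|. \tag{4}$$

## 3. Asymptotic results

### 3.1. Convergence

In this subsection constants depend only on $B$. The first lemma says that (3) survives, in the mean and with a second-order error, when the simulations are replaced by their law. That law need not be close to the model.

**Lemma 2.** *Let $\mathbb Q$ and $Q$ be as in Lemma 1, and let $g'$ maximize $\mathbb Q\log g$ over $\mathcal G$. For each non-random $g^*\in\mathcal G$,*
$$\mathrm E\,(Q-\mathbb Q)(g^*/g')\le C\delta_N^2 .$$

**Proof.** Let $\bar g$ maximize $Q\log g$, and put $w=\bar g/g'$. The two first-order conditions give $Q(1/w)\le1$ and $\mathbb Qw\le1$. Hence
$$B^{-2}Q(w-1)^2\le Q(w+w^{-1}-2)\le Q(w-1)\le(Q-\mathbb Q)(w-1).$$
Lemma 1 for the class $\{\bar g/g-1:g\in\mathcal G\}$, with $a=B^{-2}/2$, shows that $\mathrm EQ(w-1)^2\le C\delta_N^2$.

Now write $g^*/g'=g^*/\bar g+(g^*/\bar g)(w-1)$. The first function is non-random and contributes zero to the expectation. By Lemma 1 for $\{(g^*/\bar g)(\bar g/g-1):g\in\mathcal G\}$, the second contributes at most $C\delta_N^2+B^4\mathrm EQ(w-1)^2$. □

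For $g^*\in\mathcal G$ define
$$D(g)=\frac1n\sum_{i=1}^n\mathrm{KL}(\nu_{Y_i}^{g^*}\,\|\,\nu_{Y_i}^g)=M_{g^*}\log(g^*/g)-\ell(g^*)+\ell(g).$$
Then $0\le D\le4\log B$ and $D(g^*)=0$. The following is a form of the five-point inequality of Csiszár and Tusnády (1984).

**Lemma 3.** *For all $g,g'\in\mathcal G$,*
$$\ell(g^*)-\ell(g')+D(g')-D(g)\le M_g(g^*/g')-1 .$$

**Proof.** The left-hand side equals
$$\frac1n\sum_{i=1}^n\int\log\frac{g(x)\,p_{g^*}(Y_i)}{g'(x)\,p_g(Y_i)}\;\nu_{Y_i}^{g^*}(dx).$$
Apply $\log u\le u-1$. □

**Theorem 1.** *Under Assumption G, for every kernel $\Gamma$, data set, starting value and finite $m$:*

*(i) $\tilde{\mathrm E}\{\ell(\hat g)-\ell(\tilde g_\tau)\}\le C(\delta_N^2+1/K)$ for $1\le K\le\infty$;*

*(ii) $\tilde{\mathrm E}\{\ell(\hat g)-\ell(\tilde g_k)\}\le C(\delta_N^2\log(eN)+1/k)$ for every $k\ge1$.*

**Proof.** By Lemma 3,
$$\ell(g^*)-\ell(\tilde g_k)+\Delta_k(g^*)\le D(\tilde g_{k-1})-D(\tilde g_k)+(M_{\tilde g_{k-1}}-\mathbb X_k)(g^*/\tilde g_k). \tag{5}$$
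Given the past, the simulations in step $k$ are independent with average law $M_{\tilde g_{k-1}}$. If $g^*$ is determined by the data and the past, Lemma 2 bounds the conditional mean of the last term by $C\delta_N^2$.

Let $g^*$ depend only on the data, and average (5) over $K$ consecutive steps. The $D$-terms telescope; under stationarity their expectations cancel. For every integer $j\ge-K$ we obtain
$$\tilde{\mathrm E}\{\ell(g^*)-\ell(\tilde g_{\tau+j})+\Delta_{\tau+j}(g^*)\}\le C(\delta_N^2+1/K). \tag{6}$$
Taking $g^*=\hat g$ and using (3) proves (i).

For (ii) we use a device of Shamir and Zhang (2013). Let $v_i=\tilde{\mathrm E}\{\ell(\hat g)-\ell(\tilde g_i)\}$, and let $V_j$ be the average of $v_{k-j},\dots,v_k$. Summing (5) over the last $j$ steps with $g^*=\tilde g_{k-j}$ gives $V_j-v_{k-j}\le C\delta_N^2$. Since $jV_{j-1}=(j+1)V_j-v_{k-j}$, it follows that $V_{j-1}\le V_j+C\delta_N^2/j$.

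Thus $v_k=V_0\le V_{j_0}+C\delta_N^2\log(eN)$, where $j_0+1=\min(k,N)$. Finally, (5) with $g^*=\hat g$ gives $V_{j_0}\le C\{\delta_N^2+1/(j_0+1)\}$, and $1/N\le\delta_N^2$. □

When $m=\infty$ the last term of (5) vanishes, so (6) holds in that case too.

**Theorem 2.** *Suppose that Assumption G holds and $B^{-1}\le g_0\le B$. For every kernel and starting value, and $1\le m,K\le\infty$,*
$$\mathrm E\,d(\tilde g_\tau)^2\le C\Big\{\inf_{g\in\mathcal G}d(g)^2+\varepsilon_n^2+\delta_{nm}^2+1/K\Big\}.$$
*If $g_0\in\mathcal G$, then for every integer $j\ge-K$,*
$$\mathrm E\{d(\tilde g_{\tau+j})^2+\Delta_{\tau+j}(g_0)\}\le C(\rho_n^2+1/K). \tag{7}$$

**Proof.** Put $f_g=\log(p_g/p_{g_0})$. The density ratios are bounded, so $-P_0f_g\asymp P_0f_g^2\asymp d(g)^2$. By Lemma 1 there is a variable $W\ge0$, with $\mathrm EW\le C\varepsilon_n^2$, such that
$$c\,d(g)^2-W\le\ell(g_0)-\ell(g)\le Cd(g)^2+W\qquad\text{for all }g\in\mathcal G.$$
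Insert these bounds in (6), with $g^*$ a minimizer of $d$. Take $g^*=g_0$ for (7). □

**Remark.** The distance $d$ is equivalent to the Hellinger distance between the laws of $Y$. The class may depend on $n$, so sieves are allowed.

By convexity, the first bound also holds for the average of $\tilde g_{K+1},\dots,\tilde g_{2K}$, for the stationary mean, and for averages over chains. It holds as well for the *multiple maximization* algorithm, in which both steps are repeated independently from $\tilde g_{k-1}$ and the maximizers are averaged to give $\tilde g_k$. Indeed, the right-hand side of Lemma 3 is convex in $g'$, so (5) remains true with $\Delta_k$ and the last term averaged over the repetitions. We call all of these the *averaged versions* of the estimator.

### 3.2. Asymptotic normality

The model and $m$ are now fixed, and $n\le K\le\infty$, so that $1/K\le\rho_n^2$. Let
$$\zeta_k(h)=(\mathbb X_k-M_{\tilde g_{k-1}})h$$
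be the simulation noise. We first show that the chain is approximately autoregressive. The use of an interior point to obtain approximate score equations follows Nickl (2007).

**Lemma 4.** *Under Assumptions G and S, for $h\in\mathcal H$,*
$$(\tilde G_k-G_0)h=(\tilde G_{k-1}-G_0)Fh+(\mathbb P_n-P_0)Ah+\zeta_k(h)+\mathrm{rem}_k(h),$$
*where $\mathrm E|\mathrm{rem}_{\tau+j}(h)|\le C\rho_n^2\|h\|_*$ for every integer $j\ge1-K$.*

**Proof.** Let $\|h\|_*=1$. Applying (3) to $g_0\pm\tilde g_k(h-\tilde G_kh)$ gives
$$|\tilde G_kh-\mathbb X_kh|\le\Delta_k(g_0).$$
With $g=\tilde g_{k-1}$ we have $\mathbb X_kh=\zeta_k(h)+\mathbb P_nA_gh$. The identities $P_gA_gh=Gh$ and $(P_g-P_0)Ah=(G-G_0)A^*Ah$ yield
$$\mathbb P_nA_gh-G_0h=(G-G_0)Fh+(\mathbb P_n-P_0)Ah+(\mathbb P_n-P_g)(A_gh-Ah).$$

By (S2) and the Cauchy–Schwarz inequality, $|(P_0-P_g)(A_gh-Ah)|\le Cd(g)^2$. By (S2), (S3) and Lemma 1,
$$|(\mathbb P_n-P_0)(A_gh-Ah)|\le Cd(g)^2+W_h\qquad\text{for all }g\in\mathcal G,$$
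where $\mathrm EW_h\le C\rho_n^2$. Now use (7). □

Call a bounded function $\kappa$ *admissible* if $\sigma(\kappa)<\infty$ and there are $\kappa_n\in\mathcal H$ and numbers $a_n$ such that $\sigma(\kappa-\kappa_n)\to0$, $\|F^j\kappa_n\|_*\le a_n/(j+1)$ for all $j\ge0$, and
$$\sup_{g\in\mathcal G}|(G-G_0)(\kappa-\kappa_n)|+a_n\rho_n^2\log n=o(n^{-1/2}). \tag{8}$$
This does not require $\|F\|<1$.

**Theorem 3.** *Suppose that Assumptions G and S hold, $m\in\{1,2,\dots,\infty\}$ is fixed, $n\le K\le\infty$ and $\kappa$ is admissible. For every starting value and fixed $L$,*
$$\big(\sqrt n(\tilde G_{\tau+l}-G_0)\kappa\big)_{l=0}^{L}\ \xrightarrow{\mathscr D}\ (Z+U_l)_{l=0}^L .$$
*Here $Z\sim N(0,\sigma^2(\kappa))$, and $(U_l)$ is a centred stationary Gaussian sequence, independent of $Z$, with autocovariances $\gamma_i(\kappa)/m$.*

**Proof.** For bounded $h$ put
$$\Lambda_k(h)=(\mathbb P_n-P_0)A\sum_{j=0}^{n-1}F^jh+\sum_{j=0}^{n-1}\zeta_{k-j}(F^jh).$$
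Let $k=\tau+l$. Apply Lemma 4 to $F^j\kappa_n$ at time $k-j$, for $0\le j<n$, and add the results. Since $|F^n\kappa_n|\le a_n/n$,
$$\mathrm E|(\tilde G_k-G_0)\kappa_n-\Lambda_k(\kappa_n)|\le Ca_n\rho_n^2\log n. \tag{9}$$

Next we bound the variance of $\Lambda_k$. For $0\le\lambda\le1$ we have $(1-\lambda)(\sum_{j<n}\lambda^j)^2\le\sum_{j<n}\lambda^j$. By the spectral theorem, the first term of $\Lambda_k(h)$ has variance at most $\sigma^2(h)/n$. Given the data and $\tau$, the $\zeta_k$ are martingale differences. Since $\nu_y^g\le B^4\nu_y^{g_0}$, we have $nm\,\mathrm E\zeta_k(h)^2\le B^4\langle h,Fh\rangle$. Hence
$$n\,\mathrm E\Lambda_k(h)^2\le C\sigma^2(h). \tag{10}$$
By (8)–(10), $(\tilde G_k-G_0)\kappa=\Lambda_k(\kappa)+o_P(n^{-1/2})$.

We may suppose $G_0\kappa=0$. By the spectral theorem, $A\sum_{j<n}F^j\kappa$ converges in $L^2(P_0)$ to a function with variance $\sigma^2(\kappa)$. So the first term of $\sqrt n\Lambda_k(\kappa)$ converges in law to $Z$. This finishes the proof if $m=\infty$.

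For finite $m$, dropping the terms with $j\ge j_0$ from the second sum changes $\sqrt n\Lambda_k(\kappa)$ by at most $C\sum_{j\ge j_0}\langle\kappa,F^{2j+1}\kappa\rangle$ in mean square. This tends to zero as $j_0\to\infty$. It is therefore enough to find the joint limit of finitely many variables $\sqrt n\zeta_{\tau+i}(h)$ with $h$ bounded.

Given the past, such a variable is a normalized sum of bounded independent centred terms, with variance
$$m^{-1}\mathbb P_n\{A_g(h^2)-(A_gh)^2\},\qquad g=\tilde g_{\tau+i-1}. \tag{11}$$
By (7), identifiability and compactness, $\mu|g-g_0|\to0$ in probability. Lemma 1 for the class $\{y\mapsto\nu_y|g-g_0|:g\in\mathcal G\}$ then gives $n^{-1}\sum_i\nu_{Y_i}|g-g_0|\to0$ in probability. By (4) and the law of large numbers, (11) tends in probability to $\langle h,Fh\rangle/m$.

Thus the conditional characteristic functions converge in probability to non-random Gaussian limits. By successive conditioning, the limits $\zeta_i^\infty$ are independent of one another and of $Z$, with $\operatorname{cov}(\zeta_i^\infty(h),\zeta_i^\infty(h'))=\langle h,Fh'\rangle/m$. Finally, $U_l=\sum_{j\ge0}\zeta^\infty_{l-j}(F^j\kappa)$ has the stated autocovariances. □

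From (2) and $0\le F\le I$ we get
$$\gamma_0\le\sigma^2/2,\qquad\sigma^2=\operatorname{var}_{G_0}\kappa+\gamma_0+\gamma_1. \tag{12}$$
The inequality extends Nielsen's bound $1+1/(2m)$ on the variance ratio. The identity gives a variance formula resembling that of Rubin (1987), which involves only scalar output of the chain.

**Corollary 1.** *In Theorem 3 let $m<\infty$. Let $\bar\theta$, $c_0$ and $c_1$ be the sample mean, variance and lag-one autocovariance of $\tilde G_{\tau+1}\kappa,\dots,\tilde G_{\tau+L}\kappa$. Put*
$$V=n^{-1}\operatorname{var}_{\tilde G_\tau}\kappa+m(c_0+c_1).$$
*As first $n\to\infty$ and then $L\to\infty$, $\sqrt n(\bar\theta-G_0\kappa)\to N(0,\sigma^2)$ in law and $nV\to\sigma^2$ in probability.*

**Proof.** We have $\operatorname{var}_{\tilde G_\tau}\kappa\to\operatorname{var}_{G_0}\kappa$ in probability. The Gaussian sequence $(U_l)$ is ergodic because $\gamma_i\to0$. Apply Theorem 3, the ergodic theorem and (12). □

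### 3.3. An example

Let $\mu$ be uniform on $[0,1]^p$ and let $s>p/2$ be an integer. Let $\mathcal G$ consist of the densities with $B^{-1}\le g\le B$ and $\|g\|_{H^s}\le R$, and suppose $g_0\in\mathcal G$. The entropy of $\mathcal G$ in the supremum norm is $O(u^{-p/s})$ (Birman and Solomjak 1967), so $\delta_N\le CN^{-s/(2s+p)}$.

We observe a random set $S$ of coordinates, with $P(S|X=x)=\pi_S(x_S)$. Assume that the complete pattern has probability at least $c>0$ for every $x$. The patterns need not be monotone, and the algorithm does not use the $\pi_S$. Since $d(g)^2\ge c\,\mu(g-g_0)^2$, Theorem 2 with $m=1$ and $K\ge n$ gives the complete data rate
$$\mathrm E\,\mu(\tilde g_\tau-g_0)^2\le Cn^{-2s/(2s+p)}.$$

Suppose further that $g_0$ satisfies the inequalities defining $\mathcal G$ strictly, and that $g_0$ and the $\pi_S$ are of class $C^s$. Assumption S holds with $\|\cdot\|_*$ a multiple of the $H^s$ norm: (S1) because $H^s$ is an algebra, and (S2) by (4).

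Here $F=I-\sum_S\pi_SE_S$, where $E_S$ is conditional expectation given $X_S$ under $G_0$. For a multi-index with $|\alpha|=s$, let $F_\alpha$ be the same expression restricted to those $S$ which contain every coordinate occurring in $\alpha$. Each $\pi_SE_S$ is a positive operator on $L^2(G_0)$, so $0\le F\le F_\alpha\le1-c$. By Leibniz' rule,
$$\|\partial^\alpha Fh-F_\alpha\partial^\alpha h\|_{L^2}\le C\|h\|_{H^{s-1}}.$$
Put $|h|_s^2=\sum_{|\alpha|=s}G_0(\partial^\alpha h)^2$. Interpolating the $H^{s-1}$ norm gives
$$|Fh|_s\le(1-c/2)|h|_s+C\|h\|_{L^2(G_0)}.$$
As $\|F\|\le1-c$, the norms $\|F^j\kappa\|_{H^s}$ decrease geometrically. Hence every $\kappa\in H^s$ is admissible, with $\kappa_n=\kappa$, and Theorem 3 and Corollary 1 apply.

## 4. The number of simulations

### 4.1. Deconvolution

Let $\mu$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $Y=X+\xi$. The error $\xi$ is independent of $X$, and its known law has Fourier coefficients satisfying $|\varphi_j|\asymp(1+|j|)^{-\beta}$. Let $T$ be convolution with this law. Then $p_g=Tg$ and $A_gh=T(gh)/Tg$.

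Write $\mathrm e_j(x)=e^{2\pi\mathrm ijx}$, and define the Sobolev norms by $\|f\|_v^2=\sum_j(1\vee|j|)^{2v}|f_j|^2$. The operator $T$ is an isomorphism from $H^v$ to $H^{v+\beta}$. We use the standard inequality
$$\|fh\|_v\le C_{u,v}\|f\|_u\|h\|_v\qquad(u>1/2,\ |v|\le u), \tag{13}$$
and the fact that, for such $u$ and $f\ge1/2$, the norm $\|1/f\|_u$ is bounded in terms of $\|f\|_u$ (Runst and Sickel 1996, Chapters 4 and 5).

Throughout this section $s>1/2$, $0<\beta\le s$, and
$$\mathcal G=\{g:\mu g=1,\ \|g-1\|_s\le R\},\qquad\mathcal G_0=\{g\in\mathcal G:\|g-1\|_s\le R/2\}.$$
The radius $R\le1/6$ is fixed so small that $|g-1|\le1/2$ on $\mathcal G$ and $C_{s,s}R+R^2\le1/16$. Constants may depend on $s$, $R$ and the law of $\xi$.

A ball in $H^u$, $u>1/2$, has entropy $O(\varepsilon^{-1/u})$ in the supremum norm. The critical radii are therefore bounded by multiples of
$$\delta_N=N^{-s/(2s+1)},\qquad\varepsilon_n=n^{-(s+\beta)/(2s+2\beta+1)},$$
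and from now on these symbols denote these powers. We keep $n\le K\le\infty$.

### 4.2. The bias caused by simulation

The mechanism is as follows. Simulation noise at high frequencies makes the constraint active in the M-step, with a Lagrange multiplier of order at least $\delta_N^2$. The multiplier shrinks frequency $J$ by a fraction $\delta_N^2J^{2s}$ per iteration, while the data restore only a fraction $J^{-2\beta}$. The next result makes this precise.

**Proposition 1.** *There are constants $\lambda\ge1$ and $n_0$ with the following property. Let $n\ge n_0$ and $\delta_N\ge\varepsilon_n$, and put*
$$J=\lceil\lambda\delta_N^{-1/(s+\beta)}\rceil,\qquad\phi(x)=\sqrt2\cos2\pi Jx,\qquad g_0=1+\tfrac12RJ^{-s}\phi\in\mathcal G_0.$$
*Then $G_0\phi-\mathrm E\tilde G_\tau\phi\ge\tfrac14RJ^{-s}$ for every starting value. The same holds for the averaged versions.*

**Proof.** Consider one iteration, from $g$ to $g'$, with simulated empirical measure $\mathbb X$. There is a multiplier $\omega\ge0$ such that $\mathbb X(f/g')=\omega\langle g'-1,f\rangle_s$ for all $f\in H^s$ with $\mu f=0$. Thus, for $h\in H^s$,
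$$\mathbb Xh-G'h=\omega\,\langle g'-1,\ g'(h-G'h)\rangle_s. \tag{14}$$

*Step 1: the multiplier is large.* Let $J_1=\lceil N^{1/(2s+1)}\rceil$ and $\Sigma=\sum_{J_1<j\le2J_1}|\mathbb X\mathrm e_j|^2$. Apply (14) to the real and imaginary parts of unit-norm combinations of these $\mathrm e_j$. With (13) this gives
$$\Sigma^{1/2}\le RJ_1^{-s}+C\omega J_1^s. \tag{15}$$

Condition on the data and the past. Since $\nu_y^g\ge\nu_y/3$, the variance of $\mathrm e_j$ under $\nu_y^g$ is at least $(1-|\varphi_j|^2)/3$. This is at least $1/4$ when $j>J_1$ and $n$ is large. So $\mathbb X\mathrm e_j$ has variance at least $1/(4N)$ and fourth central moment at most $C/N^2$. It follows that $\mathrm E|\mathbb X\mathrm e_j|^4\le C(\mathrm E|\mathbb X\mathrm e_j|^2)^2$. Hence $\mathrm E\Sigma\ge J_1/(4N)$ and, by Minkowski's inequality, $\mathrm E\Sigma^2\le C(\mathrm E\Sigma)^2$.

By the Paley–Zygmund inequality, $\Sigma\ge J_1/(8N)\ge4R^2J_1^{-2s}$ with probability at least some $c_0>0$. By (15) there is a constant $c_1>0$ such that
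$$P(\omega\ge c_1\delta_N^2\mid\text{data and past})\ge c_0. \tag{16}$$

*Step 2: a drift inequality.* Put $z=J^sG\phi/R\in[-1,1]$, and define $z'$ likewise from $g'$. With $f=g'-1$,
$$\langle f,\,g'(\phi-G'\phi)\rangle_s=RJ^sz'+\langle f,f\phi\rangle_s-(G'\phi)\|f\|_s^2=RJ^s(z'+\vartheta),$$
where $|\vartheta|\le C_{s,s}R+R^2\le1/16$. So (14) with $h=\phi$ reads
$$z'=z+b+\zeta-\omega J^{2s}(z'+\vartheta),$$
where $b=J^s(M_g-G)\phi/R$ and $\zeta=J^s(\mathbb X-M_g)\phi/R$. The variable $\zeta$ has conditional mean zero, and $\mathrm E\zeta^2\le CJ^{2s}/N$.

Let $w=(z-1/8)_+$, $w'=(z'-1/8)_+$ and $\eta=c_1\delta_N^2J^{2s}/16$. Let $\chi$ be the indicator of the event in (16). If $z'>1/8$, then $z'+\vartheta\ge1/16$, and so $0<w'\le w+b+\zeta-\eta\chi$. In all cases, therefore, $w'^2\le(w+b+\zeta-\eta\chi)^2$. By (16) and $0\le w\le1$,
$$\mathrm Ew'^2\le\mathrm Ew^2-2c_0\eta\,\mathrm Ew+2\mathrm E|b|+3(\mathrm Eb^2+\mathrm E\zeta^2+\eta^2). \tag{17}$$
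Take $g=\tilde g_\tau$ and $g'=\tilde g_{\tau+1}$. Then $|\mathrm Ew'^2-\mathrm Ew^2|\le1/K$, so
$$2c_0\,\mathrm Ew\le\eta^{-1}\big(2\mathrm E|b|+3\mathrm Eb^2+3\mathrm E\zeta^2+1/K\big)+3\eta. \tag{18}$$

*Step 3: the data cannot compensate.* We have $(M_g-G)\phi=(\mathbb P_n-P_g)A_g\phi$. By (13) and $\beta\le s$,
$$\|A_g\phi\|_v\le C\|g\phi\|_{v-\beta}\le CJ^{v-\beta}\qquad\text{for }v=0\text{ and }v=s.$$
Hence $|(P_0-P_g)A_g\phi|\le CJ^{-\beta}d(g)$. Also, by the Cauchy–Schwarz inequality and uniformly in $g$,
$$|(\mathbb P_n-P_0)A_g\phi|^2\le CJ^{-2\beta}\sum_j\frac{|(\mathbb P_n-P_0)\mathrm e_j|^2}{1+|j/J|^{2s}}.$$
The sum has mean at most $CJ/n$. Since $\delta_N\ge\varepsilon_n$, we have $J/n\le2\lambda\varepsilon_n^2\le2\lambda\delta_N^2$, and Theorem 2 gives $\mathrm Ed(g)^2\le C\delta_N^2$. Therefore
$$\mathrm Eb^2\le C\lambda J^{2s-2\beta}\delta_N^2\le C\lambda^{1-2s-2\beta}\eta^2,$$
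with $C$ independent of $\lambda$.

As $2s+2\beta>1$, we can fix $\lambda$ so large that $2\mathrm E|b|/\eta\le c_0/8$. The other terms on the right of (18) tend to zero as $n\to\infty$, uniformly in $m$ and $K$, because
$$\eta=O(J^{-2\beta}),\quad\mathrm Eb^2/\eta=O(\eta),\quad\mathrm E\zeta^2/\eta=O(N^{-1/(2s+1)}),\quad(K\eta)^{-1}=O(J^{-2s}).$$
So for large $n$ we have $\mathrm Ew\le1/8$, and hence $\mathrm Ez\le1/4$. The true density has $z=1/2$, which proves the claim.

Averaging over iterations or chains does not change $\mathrm Ez$. Under multiple maximization, (17) holds for each repetition. It then holds for their average, because $z\mapsto(z-1/8)_+^2$ is convex. □

### 4.3. Exact rates

For linear functionals, define the scaled worst-case error
$$\mathcal E_n(t)=\sqrt n\,\sup_{g_0\in\mathcal G_0}\ \sup_{\|\kappa\|_t\le1}\mathrm E|(\tilde G_\tau-G_0)\kappa|,\qquad t\ge0.$$

**Theorem 4.** *Consider the model of Section 4.1, with $n\le K\le\infty$ and any starting value.*

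*(i) For $n\ge n_0$, uniformly in $m$,*
$$\sup_{g_0\in\mathcal G_0}\mathrm E\|\tilde g_\tau-g_0\|_0^2\ \asymp\ n^{-\frac{2s}{2s+2\beta+1}}+(nm)^{-\frac{2s^2}{(2s+1)(s+\beta)}}.$$
*The same holds for all the averaged versions. The first term is the minimax rate and is attained by the MLE. The StEM algorithm attains it if and only if $m\gtrsim n^{\beta/(s(2s+2\beta+1))}$.*

*(ii) Let $m<\infty$ be fixed, and put*
$$t^*=\beta+\frac12+\frac\beta{2s}.$$
*If $t>t^*$, then $\mathcal E_n(t)$ is bounded, and the conclusion of Theorem 3 holds for all $g_0\in\mathcal G_0$ and $\kappa\in H^t$. If $t<t^*$, then $\mathcal E_n(t)$ grows at least as a positive power of $n$.*

*(iii) For the MLE ($m=\infty$), both positive conclusions of (ii) hold for all $t>\beta+1/2$.*

**Proof.** (i) On $\mathcal G$,
$$\|g-g_0\|_0\le\|g-g_0\|_{-\beta}^{s/(s+\beta)}\|g-g_0\|_s^{\beta/(s+\beta)}\le Cd(g)^{s/(s+\beta)}.$$
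Theorem 2 and Jensen's inequality give the upper bound, including the case $m=\infty$.

For the minimax lower bound, let $J=\lceil n^{1/(2s+2\beta+1)}\rceil$ and consider the densities
$$1+cJ^{-s-1/2}\sum_{J<j\le2J}\pm\cos2\pi jx.$$
They lie in $\mathcal G_0$ for small $c$. Changing one sign changes the law of the sample by at most $Cc^2$ in Kullback–Leibler divergence. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator has worst-case risk at least $c'J^{-2s}$. This is the required lower bound when $\delta_N<\varepsilon_n$. When $\delta_N\ge\varepsilon_n$, Proposition 1 gives the lower bound $c'\delta_N^{2s/(s+\beta)}$, which is the second term.

(ii), (iii) We first check Assumption S, uniformly over $\mathcal G_0$, with $\|\cdot\|_*$ a large multiple of $\|\cdot\|_s$. Identifiability is clear, and (S1) follows from (13). Next,
$$A_gh-Ah=\frac{T((g-g_0)h)-Ah\cdot T(g-g_0)}{Tg},$$
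so (S2) follows from (13) with $v=-\beta$. The functions $A_gh$ lie in a fixed ball of $H^{s+\beta}$, which gives (S3).

The information operator $\mathcal I=I-F$ is given by $\mathcal Ih=T^*\{T(g_0h)/Tg_0\}$. By (13) it is an isomorphism from $H^v$ to $H^{v+2\beta}$ for $0\le v\le s$. With $q=\lceil s/(2\beta)\rceil$, the power $\mathcal I^q$ is thus an isomorphism from $H^0$ to $H^{2\beta q}$. The domains of the powers of a positive self-adjoint operator form an interpolation scale, as do the spaces $H^v$ (Lions and Magenes 1972, Chapter 1). Hence, uniformly over $\mathcal G_0$,
$$\|h\|_v\asymp\|\mathcal I^{-v/(2\beta)}h\|_{L^2(G_0)},\qquad0\le v\le s.$$
The case $v=\beta$ gives $\sigma(h)\le C\|h\|_\beta$. The case $v=s$, with the bound $x^j(1-x)\le1/(j+1)$ on $[0,1]$, gives
$$\|F^jh\|_s=\|F^j\mathcal I(\mathcal I^{-1}h)\|_s\le C\|h\|_{s+2\beta}/(j+1).$$

Let $\|\kappa\|_t\le1$. Both thresholds are below $s+2\beta$, so we may assume $t\le s+2\beta$. Let $\kappa_n$ be the Fourier truncation of $\kappa$ at frequency $J=\rho_n^{-1/(s+\beta)}$. Then $\sigma(\kappa_n)\le C$, $\sigma(\kappa-\kappa_n)\to0$ and
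$$\sup_g|(G-G_0)(\kappa-\kappa_n)|\le CJ^{-s-t}.$$
We may take $a_n=CJ^{s+2\beta-t}$, for which $a_n\rho_n^2=CJ^{-s-t}$. The left-hand side of (8) is thus at most $C\rho_n^{(s+t)/(s+\beta)}\log n$.

For fixed finite $m$ we have $\rho_n\asymp\delta_n$, and this bound is $o(n^{-1/2})$ if $t>t^*$. For $m=\infty$ we have $\rho_n=\varepsilon_n$, and it is $o(n^{-1/2})$ if $t>\beta+1/2$. In these cases $\kappa$ is admissible, and (9) and (10) show that $\mathcal E_n(t)$ is bounded.

Finally, for fixed finite $m$, Proposition 1 applies for all large $n$. With its $J$ and $\phi$, take $\kappa=J^{-t}\phi$. Then $\mathcal E_n(t)\ge c\sqrt n\,\delta_N^{(s+t)/(s+\beta)}$, which grows as a positive power of $n$ when $t<t^*$. □

**Remark.** For wrapped exponential errors and $s=1$ we have $\beta=1$. The worst-case risk of the MLE is then of order $n^{-2/5}$. That of StEM with any fixed $m$ is of order $n^{-1/3}$, and $m$ must grow like $n^{1/5}$ to close the gap. For $3/2<t<2$, the MLE estimates functionals in $H^t$ efficiently and uniformly at rate $\sqrt n$, while StEM with fixed $m$ does not attain this rate uniformly.

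## 5. Concluding remarks

### 5.1. Implementation issues

Under Assumption G, Theorem 2 gives a rule for the number of simulations: choose $m$ so that $\delta_{nm}\le\varepsilon_n$. Theorem 4 shows that this rule cannot be improved in general, and that the simulations should be pooled before maximizing.

One can instead restrict the M-step. In the model of Section 4, restrict it to the trigonometric polynomials in $\mathcal G$ of degree $J\asymp n^{1/(2s+2\beta+1)}$. This class has squared critical radius $O(J\log n/n)$, and $\inf_gd(g)^2=O(J^{-2s-2\beta})$. By Theorem 2, a single simulation then gives the minimax rate up to a logarithm. Thus an M-step that is rate-optimal for complete data can be the wrong M-step for incomplete data.

### 5.2. Limits of the results

Convexity enters through (3), and the lower bound on the densities excludes absorbing states. We have not treated non-convex models, unbounded density ratios, or smoothing M-steps such as that of Tanner and Wong (1987). The lower bounds in Section 4 concern the worst case over $\mathcal G_0$, and the least favourable density depends on $n$ and $m$. The cases $\beta>s$ and $t=t^*$ remain open.

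## References

Birman, M.Š. and Solomjak, M.Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sb.*, **2**, 295–317.

Celeux, G. and Diebolt, J. (1985) The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, **2**, 73–82.

Csiszár, I. and Tusnády, G. (1984) Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. **1**, 205–237.

Fort, G. and Moulines, E. (2003) Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.*, **31**, 1220–1259.

Hosseintabar, D., Chen, F., Daras, G., Torralba, A. and Daskalakis, C. (2025) DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691.

Kholkin, S., Sokolov, K., Baranchuk, D., Burnaev, E. and Korotin, A. (2026) Impute-EM: Native mixed-state diffusion models for heterogeneous data imputation. arXiv:2609.15284.

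Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces.* Berlin: Springer-Verlag.

Liang, F., Jia, B., Xue, J., Li, Q. and Luo, Y. (2018) An imputation-regularized optimization algorithm for high dimensional missing data problems and beyond. *J. R. Statist. Soc. Ser. B*, **80**, 899–926.

Lions, J.-L. and Magenes, E. (1972) *Non-Homogeneous Boundary Value Problems and Applications, Vol. I.* Berlin: Springer-Verlag.

Nickl, R. (2007) Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields*, **138**, 411–449.

Nielsen, S.F. (2000) The stochastic EM algorithm: Estimation and asymptotic results. *Bernoulli*, **6**, 457–489.

Rubin, D.B. (1987) *Multiple Imputation for Nonresponse in Surveys.* New York: Wiley.

Runst, T. and Sickel, W. (1996) *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* Berlin: de Gruyter.

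Shamir, O. and Zhang, T. (2013) Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *Proc. 30th International Conference on Machine Learning*, 71–79.

Tanner, M.A. and Wong, W.H. (1987) An application of imputation to an estimation problem in grouped lifetime analysis. *Technometrics*, **29**, 23–32.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* New York: Springer.

van der Vaart, A.W. (1991) On differentiable functionals. *Ann. Statist.*, **19**, 178–204.

van der Vaart, A.W. and Wellner, J.A. (2011) A local maximal inequality under uniform entropy. *Electron. J. Statist.*, **5**, 192–203.

Wang, N. and Robins, J.M. (1998) Large-sample theory for parametric multiple imputation procedures. *Biometrika*, **85**, 935–948.

Wei, G.C.G. and Tanner, M.A. (1990) A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.*, **85**, 699–704.

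Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026) Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.

Zou, Y. and Näf, J. (2026) A missing guarantee for MICE: Population-level convergence with nonparametric conditionals. arXiv:2612.49031.
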